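# Learning regular multi-dimensional tree languages in different settings: A short proof for the meta-algorithm GENMULTI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kasprzik's meta-algorithm GENMULTI infers regular multi-dimensional tree languages from combinations of queries and finite samples. Its main theorem states that the main loop runs at most $2I_L-1$ times, where $I_L$ is the index of the target, and that sufficient input yields a minimal automaton. We show that both claims fail for the printed pseudocode, and we make four local corrections. For the corrected algorithm we prove the theorem with the same bound and for the same settings. The proof uses only the Myhill-Nerode theorem. It needs no notion of table consistency and no result about another learner.

**Keywords:** Regular inference, queries, samples, tree automata, congruences

## 1 Introduction

### 1.1 One learner for several settings

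Three combinations of information sources are classical in regular inference: membership queries (MQs) with equivalence queries (EQs) (see [2, 3]), MQs with a positive sample (see [4, 5]), and a positive with a negative sample (see [6–8]). GENMULTI [1], which has a precursor for strings in [9], handles all three with one observation table. It also covers MQs with a negative sample.

The proof in [1] relates each setting to an existing learner and refers to the proofs in [2, 5, 8]. For MQs with a positive sample it builds an extended table, views it as an intermediate stage of the algorithm in [5], and imports two lemmata on consistency from there. We know of no other proof of the whole theorem. Uniform treatments of the setting with MQs and EQs can be found in [10, 11], and the two classical settings with MQs are revisited in [12].

### 1.2 Content of this work

The learner keeps a set of pairwise inequivalent *red* trees, whose one-symbol extensions are *blue*. We reduce every setting to one statement: *when the learner stops, each blue tree is equivalent to a red one.* The main simplification is Lemma 3, where a single congruence argument replaces the extended table and the appeal to [5].

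Several ideas are inherited. Keeping the red rows distinct goes back to [13, 14], and the reduction of counterexamples in Lemma 2 to [13, 3]. That a sample covering all transitions exposes every missing distinction is the insight of [4, 5]. The invariant in Lemma 5 is that of the algorithm RPNI [6, 7], and taking table entries directly from the samples is due to Gold [15].

The theorem cannot be proved for the code as printed, as the Appendix shows. Section 3 therefore states the algorithm in full, and Subsection 3.5 lists the changes.

## 2 Preliminaries

In the notation of [1], a $d$-dimensional tree is an expression $f[s_1,\dots,s_n]_t$ in which the symbol $f$ determines the domain $t$ and the rank $n$. It is thus a term over a finite ranked alphabet $\Sigma$. We drop $t$, and everything below holds for every dimension. Leaves have depth $0$.

A *context* $e$ is a tree with one hole $\square$, and $e[\![s]\!]$ results from filling the hole with $s$. For a set $X$ of trees, $Subt(X)$ is the set of their subtrees, and $Cont(X)$ is the set of contexts $e$ with $e[\![s]\!]\in X$ for some $s$. A DFTA is a deterministic, possibly partial, bottom-up finite tree automaton.

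As in [1], the target $L$ is a non-empty regular set of non-empty trees in which every symbol of $\Sigma$ occurs. A context $e$ *separates* $u$ and $v$ if exactly one of $e[\![u]\!]$ and $e[\![v]\!]$ is in $L$. If no context does, $u$ and $v$ are *equivalent*, written $u\equiv v$. The trees in $Subt(L)$ are *live*. All others are *dead* and, if there are any, form one class.

By the Myhill-Nerode theorem (see [16]), $\equiv$ is a congruence with a finite number $I_L$ of classes. These are the states of the minimal total DFTA $\mathcal A_L^\bullet$, in which each tree reaches its own class. The restriction to the live classes is the minimal partial DFTA $\mathcal A_L^\circ$. Following [1], we call both *state-minimal*.

Let $X_+\subseteq L$ and $X_-$ be finite sets of trees with $X_-\cap L=\emptyset$. Let $m_-$ be the total number of nodes in $X_-$.

**Definition 1.** $X_+$ is *representative* if it meets every class contained in $L$, and for every live tree $f[u_1,\dots,u_n]$ there is $f[p_1,\dots,p_n]\in Subt(X_+)$ with $p_j\equiv u_j$ for all $j$.

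$X_-$ is *separative* if for any two distinct live classes it contains a tree $e[\![s]\!]$ such that $s$ lies in one of the two and $e$ separates them.

The definition of "separative" in [1] has a further requirement, which we do not need.

Fix a linear order on $\Sigma$. Let $\preceq$ be the total preorder comparing trees by depth and, at equal depth, by root label. Put
$$sSubt(L)=\{s\in Subt(L)\mid s\preceq s'\text{ for all }s'\equiv s\},$$
$$kSubt(L)=\{f[s_1,\dots,s_n]\in Subt(L)\mid s_1,\dots,s_n\in sSubt(L)\}.$$
A *witness* for $u$ and $v$ is a context $e$ such that one of $e[\![u]\!],e[\![v]\!]$ is in $X_+$ and the other is in $X_-$. The next definition is the "additional condition" in the theorem of [1].

**Definition 2.** The pair $\langle X_+,X_-\rangle$ is *suitable* if

- (a) $kSubt(L)\subseteq Subt(X_+)$ and $kSubt(L)\cap L\subseteq X_+$, and
- (b) any inequivalent $r\in sSubt(L)$ and $s\in kSubt(L)$ have a witness.

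**Definition 3.** An *observation table* $T$ has rows labeled by a finite set of trees $S$, partitioned into RED and BLUE, and columns labeled by a finite set $E\ni\square$ of contexts. The cell $(s,e)$ is empty or records whether $e[\![s]\!]\in L$. The table is *complete* if no cell is empty. Two trees are *obviously different* (OD) if they have opposite entries in some column. $T$ is *closed* if no blue tree is OD from all red trees.

The automaton $\mathcal A_T$ has the red trees as states. A state is accepting if its entry in column $\square$ is positive. There is a transition $f(r_1,\dots,r_n)\to r$ whenever $f[r_1,\dots,r_n]$ is in $S$ and is not OD from $r$.

An *extension* is a tree all of whose children (direct subtrees) are red. In particular, every leaf is an extension. A tree is *new* if it is equivalent to no red tree.

## 3 Meta-algorithm GENMULTI

The input is $\langle EQ,MQ,X_+,X_-\rangle$, where the first two components are bits saying which queries are available.

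### 3.1 The main loop

```
1  if MQ = 1 and EQ = 0, add all members of L of depth ≤ 2m₋ + 1 to X₊;
2  a := the least leaf; RED := {a}; E := {□}; P := Subt(X₊) ∪ {a};
3  repeat
4      if T is not closed CLOSURE else NEXTDIST
5  until NEXTDIST has failed;
6  if MQ = 0, fill all cells according to the automaton O (Subsection 3.3);
7  return A_T.
```

At all times $S$ consists of all extensions if $MQ=1$, and of the extensions in $P$ if $MQ=0$. For $MQ=1$ the table is kept complete by MQs. CLOSURE repeatedly makes red a blue tree that is OD from all red trees, until $T$ is closed.

Only true values will be entered during the loop. Hence **RED is subtree-closed, and its elements are pairwise OD and thus inequivalent.** In particular $|\mathrm{RED}|\le I_L$, and CLOSURE terminates.

**Lemma 1.** *Let $S$ consist of all extensions (respectively, all live extensions), and let no blue tree be new. Then RED contains exactly one tree of each class (each live class). If $T$ is complete, $\mathcal A_T$ is isomorphic to $\mathcal A_L^\bullet$ (to $\mathcal A_L^\circ$).*

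*Proof.* Every (live) tree is equivalent to a red one, by induction: replacing its children by equivalent red trees gives an equivalent element of $S$, which is not new. In a complete table, each $s\in S$ has the same row as the red tree equivalent to it and is therefore OD from all other red trees. So mapping each red tree to its class is an isomorphism. □

### 3.2 The case MQ = 1

When NEXTDIST is called, $T$ is complete and closed and has distinct red rows. So $\mathcal A_T$ is a total DFTA. Let $h(u)$ be the state reached by a tree $u$. For $s\in S$, induction shows that $h(s)$ is the red tree with the same row as $s$. In particular $h(r)=r$ for red $r$. Hence $\mathcal A_T$ classifies red trees correctly, and for all $e$ and $u$,

$$\mathcal A_T\text{ accepts }e[\![u]\!]\iff\mathcal A_T\text{ accepts }e[\![h(u)]\!].\tag{1}$$

A *counterexample* is a tree misclassified by $\mathcal A_T$.

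```
procedure NEXTDIST (MQ = 1)
8   look for a counterexample c in a finite test set which, if EQ = 0,
        includes all e⟦s⟧ with s ∈ S ∪ P and e ∈ E ∪ Cont(X₊);
9   if there is none and EQ = 1, ask an EQ to obtain one;
10  if there is still none, fail;
11  repeat
12      if c = e⟦s⟧ for some s ∈ BLUE and some e separating s from h(s),
            add e to E and return;
13      write c = e⟦s⟧ with s ∈ BLUE; c := e⟦h(s)⟧.
```

**Lemma 2.** *Lines 11–13 terminate and make a blue tree OD from all red trees.*

*Proof.* A counterexample is not red, so it has a minimal non-red subtree, which is blue. Thus line 13 can be executed. It preserves the verdict of $\mathcal A_T$ by (1), and it preserves membership in $L$ because line 12 did not apply. So $c$ remains a counterexample. Since RED is subtree-closed, the number of nodes of $c$ carrying a non-red subtree decreases. Hence line 12 eventually applies. It makes $s$ OD from $h(s)$, the only red tree that had the same row. □

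**Lemma 3.** *Let $EQ=1$ or let $X_+$ be representative. If NEXTDIST fails, then $s\equiv h(s)$ for all $s\in S$, so no blue tree is new.*

*Proof.* For $EQ=1$ the automaton $\mathcal A_T$ accepts $L$, and (1) is the claim.

Let $EQ=0$. Write $u\sim v$ if no context in $E\cup Cont(X_+)$ separates $u$ and $v$. This is an equivalence relation containing $\equiv$. As $\mathcal A_T$ is correct on the test set, (1) gives
$$s\sim h(s)\qquad\text{for all }s\in S\cup P.\tag{2}$$
Distinct red trees are separated by a context in $E$, so $p\sim p'$ implies $h(p)=h(p')$ for $p,p'\in P$.

We show that $\sim$ is a congruence. Let $u=f[u_1,\dots,u_n]$ and $v=f[v_1,\dots,v_n]$ differ only in the $i$-th child, with $u_i\sim v_i$. If both are dead, then $u\sim v$. So assume by symmetry that $u$ is live. Then $X_+$ contains a tree $e[\![p]\!]$ with $p=f[p_1,\dots,p_n]$ and $p_j\equiv u_j$ for all $j$.

Cutting $p_i$ out of this tree leaves a context $g\in Cont(X_+)$. Since $g[\![p_i]\!]\in L$ and $p_i\sim v_i$, we have $g[\![v_i]\!]\in L$. But $g[\![v_i]\!]\equiv e[\![v]\!]$, so $v$ is live too. Hence there is also $p'=f[p'_1,\dots,p'_n]\in P$ with $p'_j\equiv v_j$ for all $j$. Now $p_j\sim p'_j$, so $h(p_j)=h(p'_j)$ for all $j$, and therefore $h(p)=h(p')$. By (2),
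$$u\equiv p\sim h(p)=h(p')\sim p'\equiv v .$$

By induction on the depth of the hole, $u\sim v$ now implies $e[\![u]\!]\sim e[\![v]\!]$ for all trees $u,v$ and all contexts $e$. As $\square\in E$, it implies $u\equiv v$. So (2) gives the claim. □

Line 1 reduces a negative sample to a positive one.

**Lemma 4.** *If $X_-$ is separative, the members of $L$ of depth at most $2m_-+1$ form a representative sample.*

*Proof.* Of any two live classes, one meets $Subt(X_-)$. So the number $k$ of live classes is at most $m_-+1$.

Given a transition of $\mathcal A_L^\circ$, take a smallest tree in $L$ that uses it, and mark a node where it does. Split any path from the root to a leaf into two parts: the nodes at or above the mark, and the others. No class occurs twice within a part. Otherwise, replacing the upper subtree by the lower one would give a smaller tree in $L$ that still uses the transition. So the depth is at most $2k-1\le 2m_-+1$.

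Likewise, no class repeats along a path in a smallest tree of an accepting class, so such a tree has depth less than $k$. □

### 3.3 The case MQ = 0

The learner maintains a partition of $P$ into *blocks*, initially singletons. Let $q_s$ be the block of $s$. The blocks are the states of a DFTA $\mathcal O$, which has a transition $f(q_{s_1},\dots,q_{s_n})\to q_s$ for each $s=f[s_1,\dots,s_n]\in P$. A block is accepting if it meets $X_+$. Thus each $s\in P$ reaches $q_s$, and $\mathcal O$ accepts all of $X_+$.

To *merge* two trees is to unite their blocks, and then to unite the targets of transitions with the same left-hand side until the automaton is deterministic again. The merge is *compatible* if the result accepts no tree in $X_-$. A blue tree is *free* if its block contains no red tree.

```
procedure NEXTDIST (MQ = 0)
14  while some free tree has a compatible merge with a red tree, perform it;
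15  if no tree is free, fail; otherwise let s be a ⪯-minimal free tree;
16  for r ∈ RED do
17      find a witness e for r and s; if there is none, fail;
18      add e to E and fill the cells (r,e) and (s,e) from the samples.
```

This procedure terminates, since every merge reduces the number of blocks and all witnesses lie in $Cont(X_+)$. Unless it fails, it makes $s$ OD from all red trees. All other blue rows are empty, so the next CLOSURE makes exactly $s$ red.

**Lemma 5.** *Let $\langle X_+,X_-\rangle$ be suitable. When NEXTDIST fails, $S$ consists of all live extensions, no blue tree is new, and $\mathcal O$ accepts exactly $L$.*

*Proof.* We maintain two invariants, both true initially:

- (i) $\mathrm{RED}\subseteq sSubt(L)$;
- (ii) every block consists of equivalent trees.

By (i) and (a), $S$ consists of all live extensions, and $S\subseteq kSubt(L)$. By (ii) and induction, a tree reaching a block is equivalent to its members. So (ii) implies $\mathcal L(\mathcal O)\subseteq L$.

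*Merging.* Let $r$ be red and $b$ blue. If $r\equiv b$, merging them preserves (ii), because $\equiv$ is a congruence. The merge is therefore compatible. If $r\not\equiv b$, they have a witness $e$ by (b). The merged automaton treats $e[\![r]\!]$ and $e[\![b]\!]$ alike and accepts the one in $X_+$, so the merge is not compatible. Hence line 14 preserves (ii), and afterwards a blue tree is free exactly if it is new. By (b), line 17 cannot fail.

*Making $s$ red.* Let $u=f[u_1,\dots,u_n]$ be $\preceq$-minimal among all live new trees. Its children are live and of smaller depth, so each $u_j$ is equivalent to a red tree $r_j$. By (i) we have $r_j\preceq u_j$, and so $u'=f[r_1,\dots,r_n]\preceq u$. Being a live new extension, $u'$ is free. Every $s'\equiv s$ is live and new, so $s\preceq u'\preceq u\preceq s'$. Thus (i) is preserved.

*Stopping.* Failure occurs in line 15, so no blue tree is free or new. By Lemma 1, RED represents all live classes. Every live extension lies in the block of the red tree equivalent to it, and $\mathrm{RED}\cap L\subseteq X_+$ by (a). So $\mathcal O$ contains a copy of $\mathcal A_L^\circ$, which gives $L\subseteq\mathcal L(\mathcal O)$. □

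### 3.4 Behaviour of GENMULTI

**Theorem 1.** *On every input, the algorithm above stops after at most $2I_L-1$ executions of the main loop. It returns a state-minimal DFTA for $L$ if*

1. *$MQ=1$, and $EQ=1$ or $X_+$ is representative or $X_-$ is separative; or*
2. *$MQ=0$ and $\langle X_+,X_-\rangle$ is suitable.*

This covers the constellations of Theorem 1 in [1]. That theorem asks for two non-void sources (available queries, a representative $X_+$, a separative $X_-$) and excludes EQs with a single sample. What remains is MQs with any second source, or both samples with the additional condition. The input $\langle1,0,X_+,X_-\rangle$ is declared in [1] to be processed like $\langle0,0,X_+,X_-\rangle$. It therefore inherits that condition, and Example 5 shows that it needs one.

*Proof of Theorem 1.* Every call of CLOSURE enlarges RED, so there are at most $I_L-1$ of them. Every call of NEXTDIST terminates and either ends the loop or is followed by CLOSURE, by Lemma 2 and the remark after line 18. This gives at most $2(I_L-1)+1$ executions.

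In case 1, either $EQ=1$ or, using Lemma 4 if necessary, $X_+$ is representative after line 1. Lemmata 3 and 1 show that the output is $\mathcal A_L^\bullet$.

In case 2, line 6 completes the table with true values by Lemma 5. Lemmata 5 and 1 show that the output is $\mathcal A_L^\circ$. □

### 3.5 Differences from the printed code

Line numbers in this subsection refer to [1]. Correction C$i$ removes the failure shown in Example $i$ of the Appendix.

- **C1** (line 2). The loop ends when no further distinction is found. In [1] it ends as soon as the supply set WHITE of unused candidates is empty.
- **C2** (lines 9, 21). For $MQ=1$ all extensions belong to $S$. In [1] this is so only when no sample is used. The output is consequently total, and deleting its failure state, if any, gives $\mathcal A_L^\circ$.
- **C3** (line 15). The depth bound is $2m_-+1$ instead of $\lceil\sqrt{2m_-+1}\rceil$, and the trees are added whether or not the given samples are empty.
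- **C4** (lines 8, 67–70). The run starts from the least leaf, and for $MQ=0$ a tree becomes red only on the evidence of witnesses. In [1] opposite values are entered regardless of their truth.

Where the code of [1] departs from its explanatory text, we follow the text. BLUE contains the available extensions from the start (line 9). Merging preserves acceptance and only repairs actual non-determinism (lines 55, 61). The candidates are the trees not yet merged with a red one (lines 36, 48). Surplus information sources do not disturb a run (lines 16, 25, 73).

The rest is presentation. FINDNEXT, MINIMIZE, MERGENEXT and MAKEOD are written out inside NEXTDIST, and states are named by red trees instead of their rows. The stored counterexamples, the test set and the tie-breaking rules of [1] are instances of choices that we leave open.

### 3.6 About complexity

Theorem 1 counts loop executions only. For a fixed alphabet, C2 keeps $|S|$ polynomial in $I_L$. Our line 1, like its counterpart in [1], can need exponentially many MQs or more. This can be avoided as follows.

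For a set $U$ of trees, let $U'$ consist of $U$ and all trees whose children lie in $U$. Put $V=Subt(X_-)'$ and $D=Cont(X_-)\cup\{\square\}$. Let $K$ consist of $\square$ and all contexts $f[v_1,\dots,\square,\dots,v_n]$ with the $v_j$ in $V$. Line 1 may instead add
$$L\cap\{e[\![g[\![s]\!]]\!]\mid e\in D,\ g\in K,\ s\in V'\},$$
which for a fixed alphabet takes a number of MQs polynomial in $m_-$.

If $X_-$ is separative, this set is representative. Indeed, $Subt(X_-)$ misses at most one live class, and the children of a smallest tree in that class lie in other live classes. So $V$ meets all live classes, and $V'$ realizes all transitions of $\mathcal A_L^\circ$. Similarly, all live classes but at most one are mapped into $L$ by some context in $D$. For an exceptional class, take a context of least hole depth mapping it into $L$. Its lowest step leads to another live class and can be chosen in $K$.

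## 4 Discussion

The settings differ only in how they certify that no blue tree is new. A positive answer to an EQ does so directly. A representative sample forces the observed equivalence to be a congruence, and a separative sample yields a representative one. A suitable pair of samples makes the merge test decide equivalence. To add a further information source, it suffices to supply such a certificate together with a way of entering true distinctions into the table.

## A Appendix

### A.1 Why the printed algorithm needs correcting

Examples 1–4 refute the theorem for the algorithm of [1], read in accordance with its explanatory text. The symbols $f,g$ are unary and all others are leaves.

**Example 1 (the loop ends too early).** Let $L=\{a,f[a]\}$, with input $\langle0,1,L,\emptyset\rangle$. The sample is representative. Initially $a$ is red, $f[a]$ is blue and WHITE is empty, so the loop is skipped. The two rows agree, and the output accepts $f[f[a]]\notin L$.

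**Example 2 (a transition is missing).** Let $L=\{f[a],f[b],g[a],g[b]\}$, with input $\langle0,1,\{f[a],g[b]\},\emptyset\rangle$. Since $a\equiv b$, the sample is representative and only one of $a,b$ is ever red. Transitions are read off subtrees of the sample whose children are red. So every hypothesis lacks a transition for $f$ or for $g$.

**Example 3 (the depth bound is too small).** Let $L=\{f^k[a]\mid k\ne11\}$, with input $\langle0,1,\emptyset,\{f^{11}[a]\}\rangle$. The classes are those of $f^i[a]$ for $0\le i\le12$, and all are live. For $i<j$, the context $f^{11-i}[\square]$ separates the $i$-th class from the $j$-th, so the sample is separative, also in the sense of [1].

Here $m_-=12$, and the printed depth bound is $5$. All trees tested have depth at most $10$ and lie in $L$. The output therefore accepts every tree.

**Example 4 (the bound $2I_L-1$ fails).** Take leaves $a<b<a'<b'$. Let $L$ consist of the trees $f^k[x]$ with $k$ odd for $x\in\{a,a'\}$ and $k$ even for $x\in\{b,b'\}$. Then $I_L=2$. Let $EQ=MQ=0$ and
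$$X_+=\{b,\ b',\ f[a],\ f[a'],\ f[f[b]]\},\qquad X_-=\{a',\ f[b']\}.$$
Start from $\mathrm{RED}=\{a\}$. The merge of $a$ and $b$ is compatible and is performed first. From then on, merging $a'$ with $a$ or with $b'$ would accept $a'$, and merging $b'$ with $a$ would accept $f[b']$. So $a'$ and $b'$ both become red, at two executions each, while $f[f[b]]$ stays in WHITE. This makes at least four executions, although $2I_L-1=3$.

**Example 5 (two samples need an additional condition, also for $EQ=1$).** Let $X_+=\{a,f[a],f[b],f[c]\}$ and $X_-=\{b\}$. These samples are representative and separative both for the complement of $\{b\}$ and for the complement of $\{b,c\}$. For $MQ=0$ GENMULTI asks no queries, whatever the value of $EQ$, so it cannot identify both languages.
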